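# Between Eigengap and Diameter: Tight Round Complexity of Global-Curvature Acceleration for Span Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree routing minimizes an average of functions at the accelerated rate given by its global condition number $\kappa$, but pays the network diameter $D$ at every step. Case C3 of the PACE study obtains this rate and leaves open whether $D$ can be replaced by $\gamma^{-1/2}$, where $\gamma$ is the eigengap. We determine how far the diameter can be reduced. The results concern span methods with unrestricted message size, $\kappa\ge2$, and convex local functions whose smoothness constants are at most $r$ times the global one.

On every vertex-transitive network, relative accuracy $\varepsilon\le1/4$ takes $\Theta(D+T_G(r)\sqrt\kappa\ln(1/\varepsilon))$ communication rounds. Here $T_G(r)$ is the number of hops needed to approximate the averaging matrix in the Ky Fan $r$-norm. Over undirected networks with small eigengap $\gamma$ and at least $r/\sqrt\gamma$ nodes, the worst-case cost per accelerated step is $\Theta(\gamma^{-1/2}\ln(2r))$. One algorithm attains both bounds with $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients per node.

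## 1 Introduction

Decentralized optimization minimizes $f=n^{-1}\sum_if_i$ when each $f_i$ is held by one node of a network. Scaman et al. (2017) establish optimal rates in two settings. If only the global condition number $\kappa=L/\mu$ is controlled, the cost is $D\sqrt\kappa\ln(1/\varepsilon)$ rounds. In terms of the local condition number $\kappa_\ell$, the worst-case cost is $\sqrt{\kappa_\ell/\gamma}\ln(1/\varepsilon)$. Kovalev et al. (2020) and Li and Lin (2024) attain the second rate using local gradients.

Several works seek the eigengap and the global condition number together. Mudag achieves this with an extra factor $\ln(r\kappa)$, where $r$ is the ratio of local to global smoothness, and it allows nonconvex local functions (Ye et al., 2023). For unrestricted $r$, a loss logarithmic in $n$ already follows from the diameter bound on expanders. Yarmoshik and Klimenko (2026) give a related lower bound for time-varying networks. The research agent PACE takes up the question as its case C3 (Miao et al., 2026). It derives the routed rate and an additive $\Omega(D)$ bound, and reports the spectral target as unresolved.

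These results leave the dependence on $r$ undetermined, as well as the need for Mudag's $\ln\kappa$. They also do not say which property of a given network sets the cost for $1<r<n$. We address these questions for span methods and convex local functions (Table 1).

**Table 1.** Rounds per unit of $\sqrt\kappa\ln(1/\varepsilon)$. The last two rows also carry an additive $\Theta(D)$.

| Result | Setting | Network factor | Matching lower bound |
|---|---|---|---|
| Kovalev et al. | Each $f_i$ is $\mu$-strongly convex | $\sqrt{r/\gamma}$ | Bounded $r$, worst-case network |
| Scaman et al.; PACE | Any network | $D$ | $r=n$ |
| Mudag | Undirected; $f_i$ may be nonconvex | $\ln(r\kappa)/\sqrt\gamma$ | Up to the logarithm |
| **Theorem 1** | Vertex-transitive | $T_G(r)$ | Every such network and every $r$ |
| **Theorem 2** | Undirected; small $\gamma$; $n\ge r/\sqrt\gamma$ | $\ln(2r)/\sqrt\gamma$ | Every $r$, worst-case network |

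The paper makes three contributions.

**(i) A lower bound from matrix duality.** On a vertex-transitive network, any obstruction to local averaging in the Ky Fan norm yields a hard quadratic instance. The classical construction splits a chain between two distant sets of nodes (Arjevani and Shamir, 2015; Scaman et al., 2017). In ours, every node holds a version of every link, and orthogonality between versions causes the delay.

**(ii) A matching upper bound.** We give a norm in which the separable objective is $O(L)$-smooth at consensus points, for every $r$. In this norm, accelerated gradient tracking needs only constant mixing accuracy. This removes $\ln\kappa$ from Mudag's bound for convex local functions.

**(iii) A sharp answer to C3.** The spectral target fails by a factor of order $\ln(2r)$ on large worst-case networks, and by no more. Unequal local strong convexity costs nothing further.

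## 2 Problem Formulation and Preliminaries

### 2.1 Task assumptions and algorithm class

**Networks.** Let $G$ be a known, strongly connected directed graph on $n\ge2$ nodes. An undirected edge counts in both directions. Write $d(i,v)$ for the distance from $i$ to $v$, $D$ for the diameter, and $J=\mathbf1\mathbf1^\top/n$.

A real matrix $W$ has *range* $t$ if $W_{vi}=0$ whenever $d(i,v)>t$. Such a matrix can be applied in $t$ rounds. For undirected $G$, a *gossip matrix* is a symmetric positive semidefinite matrix of range one with kernel $\mathbb R\mathbf1$. Its *eigengap* is the ratio of its least positive eigenvalue to its largest.

**Objectives.** As in Scaman et al. (2017), the variable lies in $\ell^2$. Each $f_i$ is convex and $rL$-smooth. The average $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$ and minimum $f^\star$. Convexity already makes each $f_i$ $nL$-smooth, so we take $r\in\{1,\dots,n\}$. Throughout,
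$$
\kappa=L/\mu\ge2,\qquad 0<\varepsilon\le\tfrac14,\qquad \Lambda=\sqrt\kappa\,\ln(1/\varepsilon).
$$

**Span methods.** Each node holds a linear subspace, initially $\{0\}$. For $x$ in its subspace, node $i$ may adjoin $\nabla f_i(x)$, $\operatorname{prox}_{\lambda f_i}(x)$ with $\lambda>0$, or the conjugate gradient $\nabla f_i^*(x)$ when it exists. Any finite number of these operations is allowed between rounds. In a round, each node adjoins the subspaces of its in-neighbors.

Node $i$ finally outputs a point $\hat x_i$ of its subspace. Let $R_G(r,\kappa,\varepsilon)$ be the least number of rounds in which a span method guarantees, on every instance,
$$
\max_i f(\hat x_i)-f^\star\le\varepsilon\,(f(0)-f^\star).\tag{1}
$$

### 2.2 Averaging radius and main results

The Ky Fan norm $\|E\|_{(r)}$ is the sum of the $r$ largest singular values of $E$. Its endpoints are the operator norm $\|E\|$ and the trace norm $\|E\|_{\rm tr}$. Define the *averaging radius*
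$$
T_G(r)=\min\bigl\{t:\ \|W-J\|_{(r)}\le\tfrac13\text{ for some }W\text{ of range }t\bigr\}.
$$
A network is vertex-transitive if its automorphisms can carry any node to any other. Examples include rings, tori, hypercubes and all other Cayley graphs.

**Theorem 1 (vertex-transitive networks).** *Under the assumptions of Section 2.1, every vertex-transitive $G$ satisfies*
$$
\max\Bigl\{D,\ \frac{T_G(r)\Lambda}{63}\Bigr\}\le R_G(r,\kappa,\varepsilon)\le 2D+8\,T_G(r)\Bigl\lceil\sqrt{8\kappa}\,\ln\frac2\varepsilon\Bigr\rceil .
$$

**Theorem 2 (prescribed eigengap).** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-1/2}$. Let $G$ range over undirected $n$-node networks having a gossip matrix of eigengap at least $\gamma$. Under the assumptions of Section 2.1,*
$$
\max_G R_G(r,\kappa,\varepsilon)=\Theta\!\left(\frac{\ln(2n\sqrt\gamma)}{\sqrt\gamma}+\frac{\ln(2\min\{r,n\sqrt\gamma\})}{\sqrt\gamma}\,\Lambda\right),
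$$
*with absolute constants.*

Both upper bounds use $O(\Lambda)$ gradients per node and no other oracle. Both lower bounds hold for quadratics that are individually $\mu$-strongly convex. The theorems therefore also hold for the subclass of $\mu$-strongly convex $f_i$, for which $\kappa_\ell=r\kappa$.

### 2.3 Invariant matrices

Call a matrix *invariant* if it commutes with the permutation matrices of all automorphisms of $G$. Averaging a matrix over its conjugates makes it invariant. This preserves its range and does not increase any Ky Fan norm. If $G$ is vertex-transitive, an invariant matrix has constant diagonal, and all its row and column sums are equal.

**Lemma 3 (factorization).** *Let $G$ be vertex-transitive and $C$ invariant. There are vectors $p_i,q_i\in\mathbb R^n$ such that*
$$
nC_{vi}=\langle p_v,q_i\rangle,\qquad \|p_i\|^2=\|q_i\|^2=\|C\|_{\rm tr},
$$
*and both $n^{-1}\sum_ip_ip_i^\top$ and $n^{-1}\sum_iq_iq_i^\top$ are at most $\|C\|I$. If $C\mathbf1=C^\top\mathbf1=0$, both families have mean zero.*

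*Proof.* Take a singular value decomposition $C=U\Sigma V^\top$. Let $p_i$ and $q_i$ be the rows of $\sqrt n\,U\Sigma^{1/2}$ and $\sqrt n\,V\Sigma^{1/2}$. Both second-moment matrices equal $\Sigma$. The two Gram matrices are $n(CC^\top)^{1/2}$ and $n(C^\top C)^{1/2}$. These are invariant, so every diagonal entry equals $\|C\|_{\rm tr}$. Under the last hypothesis both Gram matrices annihilate $\mathbf1$. ∎

## 3 Methodology for global-curvature acceleration

### 3.1 A norm for local disagreement

**Fields and norms.** A *field* $u=(u_i)$ assigns a vector to each node. We identify a point with the corresponding constant field. Put $\langle g,u\rangle=n^{-1}\sum_i\langle g_i,u_i\rangle$ and $\|u\|_2^2=\langle u,u\rangle$. Define the dual pair of norms
$$
|g|_*=\max\Bigl\{\frac{\|g\|_2}{\sqrt r},\ \max_{\xi\in\{\pm1\}^n}\Bigl\|\frac1n\sum_i\xi_ig_i\Bigr\|\Bigr\},
\qquad |u|=\sup_{|g|_*\le1}\langle g,u\rangle .
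$$
Then $|u|_*\le\|u\|_2\le|u|$. By the bipolar theorem, the unit ball of $|\cdot|$ is the closed convex hull of
$$
\{u:\|u\|_2\le r^{-1/2}\}\ \cup\ \{(\xi_iz)_i:\ \xi\in\{\pm1\}^n,\ \|z\|\le1\}.\tag{2}
$$

**Smoothness at consensus.** Let $F(u)=n^{-1}\sum_if_i(u_i)$, so that $\nabla F(u)=(\nabla f_i(u_i))_i$ in this pairing. Write
$$
B(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle\ge0 .
$$

**Lemma 4.** *For every point $x$ and every field $y$,*
$$
B(x,y)\le4L|y-x|^2,\qquad |\nabla F(x)-\nabla F(y)|_*^2\le4L\,B(x,y).
$$

*Proof.* The function $\psi(u)=B(x+u,x)$ is convex and continuous. Local smoothness gives $\psi(u)\le rL\|u\|_2^2/2$. Since each local Bregman divergence is nonnegative, global smoothness gives
$$
\psi((\xi_iz)_i)\le B(x+z,x)+B(x-z,x)\le L\|z\|^2 .
$$
Thus $\psi\le L\rho^2$ on $\rho$ times the set (2), and hence on the closed convex hull of that set. This proves $\psi(u)\le L|u|^2$.

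For $u=y-x$, convexity now gives
$$
B(x,y)=\langle\nabla\psi(u),u\rangle-\psi(u)\le\psi(2u)\le4L|u|^2 .
$$
For an arbitrary field $u$,
$$
0\le B(x+u,y)\le B(x,y)+\langle\nabla F(x)-\nabla F(y),u\rangle+L|u|^2 .
$$
Minimizing over $u$ proves the second inequality. ∎

**Lemma 5 (mixing error).** *Every matrix $E$ satisfies $|Eg|\le r\|E\|\,|g|_*$. If $G$ is vertex-transitive and $E$ is invariant, then also $|Eg|\le\frac\pi2\|E\|_{(r)}|g|_*$.*

*Proof.* The first claim follows from $\langle h,Eg\rangle\le\|E\|\|h\|_2\|g\|_2\le r\|E\||h|_*|g|_*$.

For the second, split the singular values of $E$ as $\sigma_j=\min\{\sigma_j,\sigma_r\}+(\sigma_j-\sigma_r)_+$. This gives $E=E_1+E_2$ with
$$
r\|E_1\|+\|E_2\|_{\rm tr}=\|E\|_{(r)} .
$$
The matrix $E_2$ is invariant, since it is $E$ times a function of $E^\top E$. Factor it by Lemma 3. Then
$$
\langle h,E_2g\rangle=\Bigl\langle\frac1n\sum_vp_v\otimes h_v,\ \frac1n\sum_iq_i\otimes g_i\Bigr\rangle .
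$$

The positive semidefinite Grothendieck inequality (Nesterov, 1998) states that, for $C\succeq0$ and unit vectors $e_i$,
$$
\sum_{i,j}C_{ij}\langle e_i,e_j\rangle\le\frac\pi2\max_{\xi\in\{\pm1\}^n}\xi^\top C\xi .
$$
Apply it to the Gram matrices of $h$ and $g$, and use Cauchy–Schwarz. This gives $\langle h,E_2g\rangle\le\frac\pi2\|E_2\|_{\rm tr}|h|_*|g|_*$. Adding the first claim for $E_1$ completes the proof. ∎

### 3.2 Accelerated gradient tracking

Call $W=J+E$ *admissible* if
$$
EJ=JE=0,\qquad |Eg|\le\delta|g|_*\ \text{ for all fields }g,\qquad \delta=\tfrac1{128}.
$$
Algorithm 1 is a variant of accelerated gradient tracking (Qu and Li, 2020). Its analysis treats disagreement as an inexact oracle, following Jakovetić et al. (2014). It absorbs the tracking error into negative Bregman terms, following Li and Lin (2024). Lemmas 4 and 5 are what allow both steps to use the global constant $L$.

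> **Algorithm 1. Gradient tracking with the global stepsize**
>
> **Input:** an admissible $W$, a horizon $N$, and $\alpha=(8\kappa)^{-1/2}$.
>
> 1. Set the fields $x^0=y^0=0$. Repeat steps 2–4 for $k=0,\dots,N-1$.
> 2. Compute $g^k=\nabla F(y^k)$.
> 3. Set $h^0=Jg^0$ if $k=0$, and $h^k=W(h^{k-1}+g^k-g^{k-1})$ otherwise.
> 4. Set $x^{k+1}=Wy^k-\frac1{4L}h^k$ and $y^{k+1}=x^{k+1}+\frac{1-\alpha}{1+\alpha}(x^{k+1}-x^k)$.
> 5. **Return** $Jx^N$.

**Proposition 6.** *If any network $G$ has an admissible matrix of range $t$, Algorithm 1 achieves (1) with $N=\lceil\sqrt{8\kappa}\ln(2/\varepsilon)\rceil$ gradients per node and at most $2D+tN$ rounds.*

*Proof.* The two products with $W$ in an iteration run in parallel, and each product with $J$ takes $D$ rounds. It remains to prove convergence.

**Averaged dynamics.** Write $\bar u=Ju$ and $\tilde u=u-\bar u$. Induction gives $\bar h^k=\bar g^k$, so $\bar x^{k+1}=\bar y^k-\bar g^k/(4L)$.

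For points $x$, put $\phi_k(x)=B(x,y^k)$ and $\eta_k=\phi_k(\bar y^k)$. Lemma 4 gives $\eta_k\le4L|\tilde y^k|^2$. The difference $f-\phi_k$ is affine with gradient $\bar g^k$. Hence $\phi_k$ is nonnegative, $L$-smooth and $\mu$-strongly convex, and
$$
\frac\mu4\|x-\bar y^k\|^2-\eta_k\le\phi_k(x)\le L\|x-\bar y^k\|^2+2\eta_k .\tag{3}
$$
The left inequality uses strong convexity and $\phi_k((x+\bar y^k)/2)\ge0$. The right one uses smoothness and $\phi_k(2\bar y^k-x)\ge0$.

**Potential decrease.** Define $z^k$ by $(1+\alpha)\bar y^k=\bar x^k+\alpha z^k$, and let $w^k=(1-\alpha)z^k+\alpha\bar y^k$. The updates give
$$
\alpha z^{k+1}=\bar x^{k+1}-(1-\alpha)\bar x^k,\qquad \alpha w^k=\bar y^k-(1-\alpha)\bar x^k .
$$
Consequently $\alpha\bar g^k=\frac\mu2(w^k-z^{k+1})$, and
$$
\alpha\langle\bar g^k,z^{k+1}-x^\star\rangle=\frac\mu4\bigl(\|w^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2\bigr)-2L\|\bar x^{k+1}-\bar y^k\|^2 .
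$$
Since $f-\phi_k$ is affine,
$$
\begin{aligned}
f(\bar x^{k+1})-(1-\alpha)f(\bar x^k)-\alpha f^\star
={}&\alpha\langle\bar g^k,z^{k+1}-x^\star\rangle+\phi_k(\bar x^{k+1})\\
&-(1-\alpha)\phi_k(\bar x^k)-\alpha\phi_k(x^\star).
\end{aligned}
$$

Set
$$
V_k=f(\bar x^k)-f^\star+\frac\mu4\|z^k-x^\star\|^2,\qquad P_k=\phi_k(\bar x^k)+\phi_k(\bar x^{k+1}).
$$
Combine the two identities and bound $\|w^k-x^\star\|^2$ by convexity. Apply the left side of (3) at $x^\star$ and the right side at $\bar x^{k+1}$. Since $\alpha\le1/4$,
$$
\begin{aligned}
V_{k+1}&\le(1-\alpha)V_k-\phi_k(\bar x^{k+1})-(1-\alpha)\phi_k(\bar x^k)+(4+\alpha)\eta_k\\
&\le(1-\alpha)V_k-\tfrac12P_k+5\eta_k .
\end{aligned}\tag{4}
$$

**Absorbing the disagreement.** Let $\omega_k=(1-\alpha)^{-k-1}$, so $\omega_{k+1}\le2\omega_k$. With sums over $0\le k<N$ and the convention $g^{-1}=g^0$, define
$$
\begin{aligned}
S_x^2&=\sum\omega_k|\tilde x^{k+1}|^2,& S_y^2&=\sum\omega_k|\tilde y^k|^2,\\
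S_h^2&=\sum\omega_k|\tilde h^k|^2,& S_g^2&=\sum\omega_k|g^k-g^{k-1}|_*^2 .
\end{aligned}
$$
All disagreements vanish at index zero, and we set them to zero at negative indices. They satisfy
$$
\tilde h^k=E(\tilde h^{k-1}+g^k-g^{k-1}),\qquad \tilde x^{k+1}=E\tilde y^k-\frac{\tilde h^k}{4L},\qquad |\tilde y^k|\le2|\tilde x^k|+|\tilde x^{k-1}| .
$$
Admissibility, the bound $|\cdot|_*\le|\cdot|$ and Minkowski's inequality yield
$$
S_h\le\delta(\sqrt2S_h+S_g),\qquad S_x\le\delta S_y+\frac{S_h}{4L},\qquad S_y\le5S_x .
$$
Thus $S_h\le2\delta S_g$ and $S_y\le5\delta S_g/L$.

For $k\ge1$, compare both $g^k$ and $g^{k-1}$ with $\nabla F(\bar x^k)$. Lemma 4 gives
$$
|g^k-g^{k-1}|_*^2\le8L\bigl(\phi_k(\bar x^k)+\phi_{k-1}(\bar x^k)\bigr).
$$
Hence $S_g^2\le16L\sum\omega_kP_k$, and
$$
5\sum\omega_k\eta_k\le20LS_y^2\le8000\,\delta^2\sum\omega_kP_k\le\tfrac12\sum\omega_kP_k .
$$

Multiplying (4) by $\omega_k$ and summing gives $V_N\le(1-\alpha)^NV_0$. Strong convexity gives $V_0\le\frac32(f(0)-f^\star)$, which proves (1). ∎

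## 4 Hard Instances

### 4.1 Chains with delayed links

We first recall the bound $R_G\ge D$, a version of which is reported by Miao et al. (2026). Choose nodes $u,v$ with $d(u,v)=D$. Give every node $\frac\mu2\|x\|^2$, and add a nonzero linear term at $u$. Before round $D$, node $v$ can only output zero.

**Chain conditions.** Write $x=(x_j)_{j\ge1}$ in blocks $x_j=(s_j,w_j)\in\mathbb R\times\mathbb R^n$. Let $1\le t\le D$ be an integer and $0<\theta\le1$. A *$(t,\theta)$-chain* assigns to each node $i$ and each $j\ge1$ a link vector $a_{ij}$, supported on blocks $j$ and $j+1$, such that:

- **(a)** $\|a_{ij}\|^2\le2r$.
- **(b)** $\langle a_{ij},a_{v,j+1}\rangle=0$ whenever $d(i,v)<t$.
- **(c)** $n^{-1}\sum_i\langle a_{ij},x\rangle^2=\theta(s_j-s_{j+1})^2+Q_j(w)$, where $0\le Q_j(w)\le2\|w_j\|^2+2\|w_{j+1}\|^2$.

**Proposition 7.** *If $G$ has a $(t,\theta)$-chain, then $R_G(r,\kappa,\varepsilon)\ge t\sqrt\theta\,\Lambda/36$.*

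*Proof.* Let $c=(L-\mu)/4$ and
$$
f_i(x)=\frac\mu2\|x\|^2-s_1+\frac c2\sum_{j\ge1}\langle a_{ij},x\rangle^2 .
$$
By (b), the links at any one node are mutually orthogonal. By (a), the Hessian of $f_i$ therefore lies between $\mu I$ and $(\mu+2rc)I\preceq rLI$. By (c), the Hessian of $f$ is at most $(\mu+4c)I=LI$.

**Information after $k$ rounds.** Let $e$ be the unit vector of the coordinate $s_1$. We claim that the subspace of node $v$ is contained in
$$
U_v(k)=\operatorname{span}\bigl(\{e\}\cup\{a_{ij}:(j-1)t+d(i,v)\le k\}\bigr).
$$
Communication respects this claim, because $U_u(k)\subseteq U_v(k+1)$ whenever $d(u,v)\le1$.

For local operations, fix $j$ with $(j-1)t>k$. Every link generating $U_v(k)$ has index at most $j-1$. If its index equals $j-1$, its node $i$ satisfies $d(i,v)\le k-(j-2)t<t$. Condition (b) and the block supports now give $a_{vj}\perp U_v(k)$. All remaining links of $v$ lie in $U_v(k)$.

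Thus $\nabla f_v$ maps $U_v(k)$ into itself. The maps $\nabla f_v$ and $I+\lambda\nabla f_v$ are affine and injective, so they are bijections of this finite-dimensional space. Their inverses, $\nabla f_v^*$ and $\operatorname{prox}_{\lambda f_v}$, also preserve it. This proves the claim.

In particular, every output after $k$ rounds has $s_j=0$ for $j>m$, where $m=\lfloor k/t\rfloor+2$.

**Remaining error.** By (c), the average objective separates in $s$ and $w$. Let $q\in(0,1)$ solve $c\theta(1-q)^2=\mu q$. Direct substitution gives
$$
w^\star=0,\qquad s_j^\star=\frac{(1-q)q^{j-1}}\mu,\qquad f(0)-f^\star=\frac{1-q}{2\mu}.
$$
Every output therefore satisfies
$$
f(\hat x)-f^\star\ge\frac\mu2\sum_{j>m}(s_j^\star)^2=\frac{q^{2m}}{1+q}\,(f(0)-f^\star).
$$
Criterion (1) forces $q^{2m}\le2\varepsilon\le\sqrt\varepsilon$. Also,
$$
\ln\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\frac\mu{c\theta}}\le\sqrt{\frac8{\theta\kappa}},
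$$
so $m\ge\sqrt\theta\,\Lambda/12$. For $k=R_G$ we have $k\ge D\ge t$, and hence $m\le3k/t$. ∎

### 4.2 Two constructions of chains

**Distant sets.** The first construction is the classical odd–even split.

**Lemma 8.** *Let $G$ be undirected. If two node sets, each of size at least $\varphi n>0$, are at distance at least $t\ge1$, then $G$ has a $(t,\min\{1,r\varphi\})$-chain.*

*Proof.* Let $A_j$ alternate between the two sets, and put $\theta=\min\{1,r\varphi\}$. Define $\langle a_{ij},x\rangle=\sqrt{\theta n/|A_j|}\,(s_j-s_{j+1})$ for $i\in A_j$, and $a_{ij}=0$ otherwise. Conditions (a)–(c) hold with $Q_j=0$. ∎

**Dual certificates.** The second construction replaces distant sets by orthogonal vectors, in the spirit of the orthonormal representations of Lovász (1979).

**Lemma 9.** *Every vertex-transitive $G$ has a $(T_G(r),\theta)$-chain with $\theta>1/3$.*

*Proof.* Write $T=T_G(r)$. Taking $W=J$ shows $T\le D$. An invariant matrix of range zero is $\lambda I$, and $\|\lambda I-J\|\ge1/2$, so $T\ge1$.

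By minimality, the Ky Fan distance from $J$ to the space of matrices of range $T-1$ exceeds $1/3$. The norm dual to $\|\cdot\|_{(r)}$ is $\max\{\|K\|,\|K\|_{\rm tr}/r\}$ (Bhatia, 1997, Chapter IV). Duality therefore supplies a matrix $K$ with
$$
K_{vi}=0\ \text{ if }d(i,v)<T,\qquad \|K\|\le1,\qquad\|K\|_{\rm tr}\le r,\qquad\theta:=\frac{\mathbf1^\top K\mathbf1}n>\frac13 .
$$
Averaging over automorphisms preserves these properties, so assume $K$ is invariant. Then $K\mathbf1=K^\top\mathbf1=\theta\mathbf1$ and $\theta\le1$.

The matrix $C=K-\theta J$ is the part of $K$ acting on $\mathbf1^\perp$. Hence $\|C\|\le1$ and $\|C\|_{\rm tr}\le r-\theta$. Factor $C$ by Lemma 3 and define
$$
\langle a_{ij},x\rangle=\sqrt\theta\,(s_j-s_{j+1})+\langle p_i,w_j\rangle-\langle q_i,w_{j+1}\rangle .
$$
Condition (a) holds because $\|a_{ij}\|^2=2\theta+2\|C\|_{\rm tr}\le2r$. Condition (b) follows from
$$
\langle a_{ij},a_{v,j+1}\rangle=-\theta-\langle p_v,q_i\rangle=-nK_{vi}.
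$$
For (c), the cross terms between $s$ and $w$ average to zero, since $p_i$ and $q_i$ have mean zero. The second-moment bounds in Lemma 3 give the required estimate for $Q_j$. ∎

## 5 Tight Complexity Results

### 5.1 Vertex-transitive networks

*Proof of Theorem 1.* The lower bound follows from $R_G\ge D$, Proposition 7 and Lemma 9, since $36\sqrt3<63$.

For the upper bound, choose an invariant $W_0$ of range $T_G(r)$ with $\|W_0-J\|_{(r)}\le1/3$. Its common row and column sum $\lambda$ is at least $2/3$. Write
$$
W_0/\lambda=J+E_0,\qquad E_0=\lambda^{-1}(I-J)(W_0-J)(I-J).
$$
Then $\|E_0\|_{(r)}\le1/2$. The matrix $(W_0/\lambda)^8=J+E_0^8$ has range $8T_G(r)$, and $\|E_0^8\|_{(r)}\le2^{-8}$. It is admissible by Lemma 5, because $\frac\pi2\,2^{-8}<\frac1{128}$. Proposition 6 completes the proof. ∎

**The endpoint $r=n$.** If $W$ is invariant and $\|W-J\|_{\rm tr}\le1/3$, Lemma 3 gives $|W_{vi}-1/n|\le1/(3n)$. No entry of $W$ can then vanish, so $T_G(n)=D$. The routed rate is thus the trace-norm endpoint of Theorem 1.

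### 5.2 Networks with a prescribed eigengap

*Proof of Theorem 2.* Put $\ell=\gamma^{-1/2}$.

**Upper bound.** A rescaled Chebyshev polynomial of degree $t$ in the gossip matrix gives a symmetric $W_t$ of range $t$ with
$$
W_t\mathbf1=\mathbf1,\qquad\|W_t-J\|\le2\Bigl(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Bigr)^t\le2e^{-2t/\ell}.
$$
By Lemma 5, $W_t$ is admissible for $t=\lceil\frac\ell2\ln(256r)\rceil$. The matrix $J$ is also admissible and has range $D$. Proposition 6 gives
$$
R_G=O\bigl(D+\min\{\ell\ln(2r),D\}\,\Lambda\bigr).
$$

It remains to bound $D$. Balls of radius $\lceil\ell\rceil$ contain at least $\ell$ nodes. If two such balls are more than $t$ apart, the corresponding block of $W_t$ vanishes, which forces $\|W_t-J\|\ge\ell/n$. Therefore $D=O(\ell\ln(2n/\ell))$, and the upper bound follows.

**A hard network.** There are absolute constants $\Delta\ge2$ and $c_0>0$ such that, for every $m\ge2$, some $m$-vertex graph $G_0$ has maximum degree at most $\Delta$ and second Laplacian eigenvalue at least $c_0$ (see Alon, 2021).

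Put $C_0=4(\Delta+1)$, $b=\lfloor c_1\ell\rfloor$ and $m=\lfloor n/b\rfloor$. The constant $c_1\le1/C_0$ is fixed below, and $\gamma_0$ is then chosen so that $b\ge\Delta$. We have $m\ge C_0$ and $m=\Theta(n/\ell)$.

Replace each vertex of $G_0$ by a path with between $b$ and $2b$ nodes, using $n$ nodes in total. On each path, mark $\Delta$ ports spaced $\lfloor b/\Delta\rfloor$ apart. For each edge of $G_0$, join ports on the two corresponding paths, using no port twice. The resulting graph $G$ has maximum degree at most three.

**Its eigengap.** For a real function $u$ on $G$, let $\mathcal E$ be the sum of its squared differences across edges. Let $\mathcal E_v$ be the contribution of path $v$, and let $u_v$ be the value at the first node of that path.

Every node $i$ on path $v$ satisfies $(u_i-u_v)^2\le2b\mathcal E_v$. Hence
$$
\sum_{vv'\in E(G_0)}(u_v-u_{v'})^2\le6b\Delta\,\mathcal E .
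$$
If $\bar u$ is the mean of the values $u_v$, the eigenvalue bound for $G_0$ gives
$$
\sum_i(u_i-\bar u)^2\le(8+24\Delta/c_0)\,b^2\mathcal E .
$$
The Laplacian of $G$ has norm at most six, so its eigengap is $\Omega(b^{-2})$. A sufficiently small $c_1$ makes this at least $\gamma$.

**Its distant sets.** Fix $\rho\in[C_0,m]$ and let $s=\lfloor\log_{\Delta+1}(\rho/4)\rfloor\ge1$. Choose any $\lceil m/\rho\rceil$ vertices of $G_0$. At most $(\Delta+1)^s\cdot2m/\rho\le m/2$ vertices lie within distance $s$ of them.

Consider the paths of the chosen vertices, and the paths of the vertices outside this neighborhood. Each collection contains at least $n/(2\rho)$ nodes. A shortest route between them uses at least $s+1$ joining edges and moves between distinct ports at least $s$ times. Its length is at least
$$
s\lfloor b/\Delta\rfloor=\Omega(\ell\ln\rho).
$$

Taking $\rho=m$ gives $R_G\ge D=\Omega(\ell\ln(2n/\ell))$. Taking $\rho=\max\{C_0,\min\{r,m\}\}$ in Lemma 8 gives a chain with $\theta\ge1/(2C_0)$. Proposition 7 then gives $R_G=\Omega(\ell\ln(2\min\{r,n/\ell\})\Lambda)$. ∎

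**Comparison with the C3 target.** Let a parallel gradient step cost one time unit and a round cost $\tau$. For individually $\mu$-strongly convex functions, Algorithm 1 takes time
$$
O\!\left(\tau D+\sqrt\kappa\Bigl(1+\frac\tau{\sqrt\gamma}\ln\frac{2\kappa_\ell}\kappa\Bigr)\ln\frac1\varepsilon\right).
$$
Apart from two exact averages, this bound uses ordinary gossip only. For $\gamma\le\gamma_0$ and $n\ge r/\sqrt\gamma$, Theorem 2 shows that no span method can reduce the factor $\ln(2\kappa_\ell/\kappa)$ by more than a constant in the worst case.

### 5.3 Example: the hypercube

An individual network can admit a smaller cost than either its eigengap or its diameter suggests.

**Corollary 10.** *Under the assumptions of Section 2.1, the hypercube with $n=2^m$ nodes satisfies*
$$
R_G(r,\kappa,\varepsilon)=\Theta\bigl(m+\sqrt{m\ln(2r)}\;\Lambda\bigr).
$$

*Proof.* The diameter is $m$, and the Laplacian $\mathcal L$ has eigenvalues $0,2,\dots,2m$. For $0<\zeta\le1/3$, there is a polynomial $P$ of degree $O(\sqrt{m\ln(1/\zeta)})$ with $P(0)=1$ and $|P(j)|\le\zeta$ for $j=1,\dots,m$. This is the small-error approximate degree bound for OR (Buhrman et al., 1999). With $\zeta=1/(128r)$, the matrix $P(\mathcal L/2)$ is admissible by Lemma 5. Proposition 6 gives the upper bound.

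For $0<s\le m/2$, the nodes of Hamming weight at most $m/2-s$ are at distance at least $2s$ from those of weight at least $m/2+s$. The standard binomial lower bound gives each set a fraction at least $c\,e^{-Cs^2/m}$, with absolute constants $c,C>0$. Take $s$ to be a sufficiently small constant times $\sqrt{m\ln(2r)}$. Both fractions are then $\Omega(1/r)$, so Lemma 8 and Proposition 7 apply with $\theta=\Omega(1)$. ∎

For $\ln r=\Theta(\sqrt m)$, tree routing and Chebyshev gossip both give order $m$ rounds per accelerated step. The optimal order is $m^{3/4}$.

## 6 Conclusion

For span methods with convex local functions, the diameter in the routed C3 rate can be reduced to $T_G(r)$ on every vertex-transitive network, and no further up to constants. On large worst-case networks with small eigengap $\gamma$, the corresponding factor is $\gamma^{-1/2}\ln(2r)$. In both cases one additive diameter term remains necessary. Propositions 6 and 7 apply to arbitrary networks, but we do not show that they match on each network without symmetry. Nonconvex local functions, bandwidth limits and methods outside the span model are not covered.

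## AI Use Statement

An AI model derived the results and wrote this paper. The proofs have not been formally verified or independently reviewed.
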